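\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{One Cut Nearly Halves $m$ Point Sets in Polynomial Time,\\
Given $O(m\log\log m)$ Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Any $m$ point sets in $\R^m$ have a common bisecting hyperplane, but finding one is PPA-complete, even if a small constant error is allowed. We show that a doubly logarithmic factor in the dimension makes the approximate problem tractable. For every $\eps\in(0,1/2)$, if $d\ge c\,m\,\eps^{-2}\log(\log(4m)/\eps)$, where $c$ is an absolute constant, then a hyperplane in $\R^d$ with at most a $(1/2+\eps)$-fraction of every set strictly on each side can be found in expected polynomial time in the real RAM model. The dimension is part of the input, and the point sets are arbitrary. The main tool is a constructive local lemma for Gaussian space in which every event may depend on all the others.
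\end{abstract}

\section{Introduction}

\subsection{Motivation \& the problem}

Har-Peled and Jones \cite{HJ} studied how to break many point sets into small pieces with a few shared hyperplanes. For $m$ sets with $n$ points in total in $\R^d$, they approximate the smallest number of hyperplanes within a logarithmic factor, in $O(mn^{d+3})$ time. The applications they have in mind, namely polynomial partitions and splitting data sets by their features, take place in spaces of large dimension. We ask what can be done there in time polynomial in $d$.

\paragraph{Example: Bisecting by a polynomial.}
To bisect $m$ planar sets by one algebraic curve, one maps each point to a vector of $m$ monomials and takes a Ham-Sandwich cut of the images. The dimension now grows with the number of sets. On the other hand, extra dimensions are cheap: using $s$ times as many monomials raises the degree by a factor of only $O(\sqrt s)$.

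\paragraph{Why the Ham-Sandwich Theorem is not enough.}
The theorem is topological, and the known algorithms take $n^{O(m)}$ time \cite{LMS}. For $d=m$, finding the cut is PPA-complete \cite{FG}, and it remains so if a small constant error is allowed \cite{DFHM}. These algorithms gain nothing from having $d$ larger than $m$.

\paragraph{The specific problem: Nearly halving all the sets with one cut.}
A hyperplane \emph{$\eps$-bisects} a finite set $P$ if each of its two open sides contains at most $(1/2+\eps)|P|$ points of $P$. As in the discrete Ham-Sandwich Theorem, points on the hyperplane count for neither side. Accordingly, a \emph{cell} of an arrangement always means an open cell.

\begin{problem}\label{prob:main}
Given finite sets $P_1,\dots,P_m\subset\R^d$, not necessarily disjoint, with $n=\sum_i|P_i|$, and given $\eps\in(0,1/2)$, compute a hyperplane that $\eps$-bisects all of them. How large must $d$ be for this to be possible in time polynomial in $n$ and $d$?
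\end{problem}

\paragraph{Applications.}
A solution gives a single linear test that divides each of $m$ data sets almost evenly between two machines. Repeating it $k$ times maps all the data sets almost evenly to the hypercube $\{0,1\}^k$, which is the kind of signature considered in \cite{HJ}. In the example above, for fixed $\eps$, our result gives one polynomial of degree $O(\sqrt{m\log\log m})$ that $\eps$-bisects all $m$ sets.

\subsection{Background}

\paragraph{Computing Ham-Sandwich cuts.}
Chiu, Choudhary and Mulzer \cite{CCM} discuss the complexity of the problem in high dimension, and note that approximation is little explored. The closest positive result that we know of is by Agarwal, Matou\v{s}ek and Sharir \cite{AMS}. They pass a hyperplane through one random point from each set, and obtain a cut that leaves at most $7/8$ of the set on each side for \emph{half} of the sets. The remaining sets need further cuts. Alon and Graur \cite{AG} showed that necklace splitting, a one-dimensional relative of the problem, can be solved efficiently with logarithmically more cuts. Har-Peled and Zheng \cite{HZ} continued the study of the optimization problem of \cite{HJ} in low dimension. We know of no earlier polynomial-time algorithm for Problem~\ref{prob:main} on arbitrary inputs with $d$ near-linear in $m$.

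\paragraph{The local lemma.}
The algorithm of Moser and Tardos \cite{Mos,MT} avoids a family of rare events by repeatedly resampling one that holds. It has been extended well beyond product spaces \cite{AI,HV}. The usual conditions require that fixing one event can cause only a few other events. In our setting, fixing one event can cause any other. All we know is that the \emph{squares} of the disturbances have a small sum.

\subsection{Our results}

Our main result, Theorem~\ref{thm:main}, solves Problem~\ref{prob:main} in expected polynomial time whenever
\[
 d\;\ge\; c\,\frac{m}{\eps^{2}}\,\log\frac{\log (4m)}{\eps},
\]
where $c$ is an absolute constant. Thus, for a small fixed $\eps$, the problem is PPA-complete in dimension $m$ and tractable in dimension $O(m\log\log m)$. We do not know whether dimension $O(m)$ suffices.

We also treat several cuts. Corollary~\ref{cor:cube} splits every set into $2^k$ cells, none much larger than its fair share, using only $k$ hyperplanes, provided that $d$ is slightly superlinear in $m2^k$. Theorem~\ref{thm:many} applies in every dimension, and meets arbitrary bounds on the sizes of the pieces, as in \cite{HJ}. In particular, $O(m/d+\log^*d)$ hyperplanes that reduce every set by half can be computed in expected polynomial time, while $m/d$ hyperplanes are sometimes necessary.

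\paragraph{Sketch of the algorithm.}
We first apply a linear map that spreads the points evenly over all directions. After that, a random hyperplane cuts each set as evenly as about $d/m$ independent coin flips would. A union bound already solves the problem for $d=O(m\eps^{-2}\log m)$. In smaller dimension some sets are cut badly. We repair such a set by resampling the normal of the hyperplane in the span of a sample of the set. This moves all the other sets a little, and we examine a set again only when it has moved noticeably. To prove that the process stops, we show that the sequence of repairs has a short description. The key point is that the sets that move noticeably can be listed from a very coarse approximation of the motion.

\paragraph{Paper organization.}
Section~\ref{sec:prelim} normalizes the input and analyzes a random cut. Section~\ref{sec:flaws} proves the local lemma. Section~\ref{sec:one} applies it to get a single cut, and Section~\ref{sec:many} deals with several cuts.

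\section{Preliminaries}\label{sec:prelim}

We work in the real RAM model, with square roots and with access to uniform and Gaussian random numbers. We write $|x|$ for the Euclidean norm, $\gamma$ for the standard Gaussian measure, and $\Pi_V$ for the orthogonal projection onto a subspace $V$. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite.

\subsection{Spreading the points}

We use the transform of Forster \cite{For} and Barthe \cite{Bar}, in the following algorithmic form.

\begin{theorem}[Diakonikolas, Tzamos and Kane \cite{DTK}]\label{thm:forster}
Given a multiset $X$ of nonzero vectors in $\R^D$, a randomized strongly polynomial algorithm finds, with high probability, one of the following:
\begin{itemize}
\item an invertible matrix $A$ such that the unit vectors $u_p=Ap/|Ap|$ satisfy $\sum_{p\in X}u_pu_p^T\preceq 2(|X|/D)\,I$, or
\item a proper subspace $W$ with $|X\cap W|>(|X|/D)\dim W$.
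\end{itemize}
\end{theorem}

\begin{lemma}\label{lem:normal}
Let $P_1,\dots,P_m\subset\R^d$, let $\delta\in(0,1)$, and let $s\ge1$ be an integer with $2sm\le d$. In time polynomial in $n$, $d$ and $1/\delta$, and with probability at least $0.9$, one can compute
\begin{itemize}
\item a dimension $D$ with $1\le D\le 2sm$,
\item multisets $S_1,\dots,S_m$ in $\R^D$ of a common size $N$, whose members are unit vectors or zero, and
\item an injective linear map $x\mapsto a_x$ from $\R^D$ to the affine functions on $\R^d$,
\end{itemize}
with the following properties.
\begin{enumerate}
\item[(A)] The matrices $C_i=\frac1N\sum_{u\in S_i}uu^T$ satisfy $\sum_iC_i\preceq I/s$.
\item[(B)] For all $x$ and $i$, the fraction of $P_i$ on which $a_x>0$ exceeds the fraction of $u\in S_i$ with $\ip ux>0$ by at most $\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Keep the first $2sm-1$ coordinates of every point and append the coordinate $1$. This gives nonzero vectors in $\R^{2sm}$. Replace each set by $N=O((sm+\log m)/\delta^2)$ independent uniform samples from it. By the $\eps$-approximation theorem \cite{LLS}, with probability at least $0.95$, all $m$ samples estimate the fraction of their set in every open halfspace up to an additive error $\delta$.

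Apply Theorem~\ref{thm:forster} to the $mN$ sampled vectors. If it returns a subspace $W$, project onto $W^\perp$, set aside the vectors that became zero, and repeat. The dimension drops but stays positive, and the ratio of the number of nonzero vectors to the dimension does not increase. We stop when a matrix is returned or no nonzero vector is left.

Let $L:\R^{2sm}\to\R^D$ be the composition of all the maps used. It is surjective. Replace each sampled vector $p$ by $Lp/|Lp|$, or by zero if $Lp=0$. This defines the multisets $S_i$, and the sum of $uu^T$ over all their members is at most $2\,(mN/2sm)\,I$. This is (A). Finally, let $a_x$ be the affine function whose value at a point with lifted vector $p$ is $\ip{Lp}{x}$. Then (B) holds, and the map is injective since $L^T$ is.
\end{proof}

\subsection{A random cut}

\begin{theorem}[Geometric Brascamp--Lieb inequality, Ball \cite{Bal}]\label{thm:BL}
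Let $u_j\in\R^D$ be unit vectors and let $c_j>0$, with $\sum_jc_ju_ju_j^T\preceq I$. If $x$ is a standard Gaussian vector, then for all nonnegative measurable functions $f_j$ on $\R$,
\[
 \E\prod_jf_j(\ip{u_j}x)^{c_j}\le\prod_j\bigl(\E f_j(\ip{u_j}x)\bigr)^{c_j}.
\]
\end{theorem}

The theorem is usually stated with $\sum_jc_ju_ju_j^T=I$. Our form follows by adding vectors with $f_j\equiv1$.

In the setting of Lemma~\ref{lem:normal}, define
\[
 F_i(x)=\frac1N\,\bigl|\{u\in S_i : u\ne0\text{ and }\ip ux>-\delta\}\bigr|.
\]
This is the fraction of $S_i$ that is on the positive side of $x$, or nearly so. The negative side is measured by $F_i(-x)$.

\begin{lemma}\label{lem:tail}
For every $i$, we have $\gamma\{x: F_i(x)>1/2+2\delta\}\le e^{-2\delta^2s}$.
\end{lemma}

\begin{proof}
Let $\alpha\le 1/2+\delta$ be the probability that a standard Gaussian variable exceeds $-\delta$. For a nonzero $u\in S_i$, let $Y_u=\mathbf 1[\ip ux>-\delta]-\alpha$, and let $Y=(s/N)\sum_uY_u$. Hoeffding's lemma gives $\E e^{\lambda Y_u}\le e^{\lambda^2/8}$. As $sC_i\preceq I$, Theorem~\ref{thm:BL} applies with the weights $s/N$, and gives $\E e^{\lambda Y}\le e^{s\lambda^2/8}$. If $F_i(x)>1/2+2\delta$, then $Y>s\delta$. Now apply Markov's inequality with $\lambda=4\delta$.
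\end{proof}

\section{Problems and reductions}

\subsection{Avoiding flaws in Gaussian space}\label{sec:flaws}

A \emph{flaw} $\varphi$ in $\R^D$ consists of a subspace $U_\varphi$ and a Borel set $A_\varphi\subseteq\R^D$, such that whether $x\in A_\varphi$ depends only on $\Pi_{U_\varphi}x$. The point $x$ \emph{has} the flaw if $x\in A_\varphi$. The \emph{size} of the flaw is $k_\varphi=\max(1,\dim U_\varphi)$.

\begin{problem}[Nearly avoiding flaws]\label{prob:flaws}
We are given $\eta\in(0,1]$ and positive semidefinite $D\times D$ matrices $C_1,\dots,C_m$ with $\sum_iC_i\preceq I$. They define seminorms $\|z\|_i=(z^TC_iz)^{1/2}$. For each $i$ we are also given a finite list $\F_i$ of flaws, each specified by a basis of its subspace and a membership test. The task is to compute $x\in\R^D$ such that for every $i$ there is a point $y_i$ that has no flaw of $\F_i$ and satisfies $\|x-y_i\|_i\le\eta$.
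\end{problem}

Note that nothing is assumed about the relative position of the subspaces.

\begin{theorem}\label{thm:LLL}
Let $h\ge4$ be an integer with $T=2^h\ge m+D$, and let $\beta\in(0,1]$. Suppose that
\begin{equation}\label{eq:cond}
 \sum_{\varphi\in\F_i}\gamma(A_\varphi)\,e^{\beta k_\varphi}\;\le\; q:=\frac{\beta^2\eta^2}{2^{29}h^7}
 \qquad\text{for all } i.
\end{equation}
Then, with probability at least $0.99$, the algorithm below returns a nonzero solution of Problem~\ref{prob:flaws}. The number of its arithmetic operations and membership tests is polynomial in $T$ and $\sum_i|\F_i|$.
\end{theorem}

A \emph{block} is a set $(a,b]=\{a+1,\dots,b\}\subseteq\{1,\dots,T\}$ whose length $b-a$ is a power of two that divides $a$. There are fewer than $2T$ blocks, every $t$ lies in $h+1$ of them, and any two of them are nested or disjoint. Every interval in $\{1,\dots,T\}$ is a disjoint union of at most $2h$ blocks. Let $B_t$ be the longest block that ends at $t$, and put $\rho=\eta/(2h)$.

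\paragraph{The algorithm.}
Let $x_0,g_1,\dots,g_T$ be independent standard Gaussian vectors. Start with the queue $1,\dots,m$. For $t=1,\dots,T$, do the following.
\begin{enumerate}
\item While the queue is not empty and $x_{t-1}$ has no flaw of $\F_i$, where $i$ is the head of the queue, remove the head. If the queue is empty, return $x_{t-1}$.
\item Let $\varphi_t$ be the first flaw in the list of the head that $x_{t-1}$ has. The head stays in the queue. Let $V_t$ be the span of the subspaces $U_{\varphi_\tau}$ with $\tau\in B_t$, and set
\[
 x_t=x_{t-1}-\Pi_{V_t}x_{t-1}+\Pi_{V_t}g_t .
\]
\item For each block $(a,t]$, in order of length, append to the queue all $i$ with $\|x_t-x_a\|_i>\rho$, in increasing order. An index may be in the queue several times.
\end{enumerate}
If all $T$ iterations are completed, the algorithm \emph{fails}.

Step 2 resamples the recent flaws together with the current one. This is what bounds the total motion during a block, see Lemma~\ref{lem:motion}.

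\begin{lemma}\label{lem:correct}
A point returned by the algorithm solves Problem~\ref{prob:flaws}.
\end{lemma}

\begin{proof}
Say $x_b$ is returned, and let $x_a$ be the current point when $i$ was last removed from the queue. Then $x_a$ has no flaw of $\F_i$. The index $i$ was not appended in the iterations $a+1,\dots,b$, so the motion during every block inside $(a,b]$ has $\|\cdot\|_i$-length at most $\rho$. Hence $\|x_b-x_a\|_i\le2h\rho=\eta$, and we take $y_i=x_a$.
\end{proof}

It remains to bound the probability of failure. Following Moser and Tardos \cite{Mos,MT}, we bound the probability of each sequence of flaws, and then count the sequences.

\begin{lemma}\label{lem:product}
For every fixed sequence of flaws $\varphi_1,\dots,\varphi_T$, the probability that the algorithm fails with this sequence is at most $\prod_t\gamma(A_{\varphi_t})$.
\end{lemma}

\begin{proof}
The sequence determines $V_1,\dots,V_T$. Perform the updates of Step 2 with these subspaces unconditionally. It suffices to bound the probability that $x_{t-1}\in A_{\varphi_t}$ for all $t$. Suppose that $x_{t-1}$ is standard Gaussian conditioned on the first $t-1$ of these events. Then the $t$th event has conditional probability $\gamma(A_{\varphi_t})$. Since $U_{\varphi_t}\subseteq V_t$, it depends only on $\Pi_{V_t}x_{t-1}$. This vector is independent of the pair $(x_{t-1}-\Pi_{V_t}x_{t-1},\,g_t)$. So $x_t$ is standard Gaussian conditioned on the first $t$ events, and the claim follows by induction.
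\end{proof}

For a failing run, let $K=\sum_tk_{\varphi_t}$ be its \emph{size}. Note that $m+D\le T\le K\le T^2$. The blocks $B_t$ are distinct, so
\begin{equation}\label{eq:dims}
 \sum_t\dim V_t\le(h+1)K
 \qquad\text{and}\qquad
 \sum_{\text{blocks }(a,b]}\dim V_b\le(h+1)^2K\le2h^2K .
\end{equation}
Call the run \emph{calm} if $\sum_{\text{blocks }(a,b]}|x_b-x_a|^2\le32h^2K$.

\begin{lemma}\label{lem:motion}
In a failing run, $x_b-x_a\in V_b$ for every block $(a,b]$. The probability that the algorithm fails with a run that is not calm is at most $e^{-T}$.
\end{lemma}

\begin{proof}
Let $o_t=\Pi_{V_t}x_{t-1}$ and $f_t=\Pi_{V_t}g_t$ be the old and the fresh components in iteration $t$. Fix a block $(a,b]$. For $t\in(a,b]$ we have $B_t\subseteq B_b$, and thus $V_t\subseteq V_b$. This gives the first claim. It also gives, for $\Pi=\Pi_{V_b}$,
\[
 |\Pi x_t|^2=|\Pi x_{t-1}|^2-|o_t|^2+|f_t|^2 .
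\]
Sum this over the block and use $\Pi x_b=f_b$, to get $|\Pi x_a|^2\le\sum_{t\in(a,b]}|o_t|^2$. Since $x_b-x_a=f_b-\Pi x_a$, we conclude that
\begin{equation}\label{eq:block}
 |x_b-x_a|^2\le2\sum_{t\in(a,b]}\bigl(|o_t|^2+|f_t|^2\bigr).
\end{equation}
Let $Z=|x_0|^2+\sum_t|f_t|^2$. As $0\le|x_T|^2=Z-\sum_t|o_t|^2$, the sum of \eqref{eq:block} over all blocks is at most $4(h+1)Z\le8hZ$.

Define $Z$ for all runs, by setting $V_t=\{0\}$ once the algorithm has returned. Given the past, $\E e^{|f_t|^2/4}=2^{(\dim V_t)/2}$. Hence $e^{Z/4}\,2^{-(D+\sum_t\dim V_t)/2}$ has expectation $1$. By Markov's inequality, except with probability $e^{-T}$, we have $Z\le2(D+\sum_t\dim V_t)+4T$. For a failing run, \eqref{eq:dims} then gives $Z\le(2h+8)K\le4hK$, so the run is calm.
\end{proof}

The next lemma says that the indices appended in Step 3 lie in a short list that is cheap to describe. Its proof is the Gaussian volume argument for the dual Sudakov inequality of Pajor and Tomczak-Jaegermann, see \cite[Section 3.3]{LT}.

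\begin{lemma}\label{lem:cover}
Let $\sigma>0$, let $V\subseteq\R^D$ be a subspace, and let $r\ge1$ be an integer. There is a family $\W(V,r)$ of at most $2e^r$ subsets of $\{1,\dots,m\}$, each of size at most $64h\sigma^2\rho^{-2}(\dim V+r)$, with the following property. For every $z\in V$ with $|z|^2\le2r\sigma^2$, some member of the family contains $\{i:\|z\|_i>\rho\}$.
\end{lemma}

\begin{proof}
Let $\theta=\rho^2/(64h\sigma^2)$. Call $i$ \emph{heavy} if $\tr(C_i\Pi_V)>\theta$, and \emph{light} otherwise. Since $\sum_i\tr(C_i\Pi_V)\le\dim V$, at most $(\dim V)/\theta$ indices are heavy. Let $\nu(z)$ be the maximum of $\|z\|_i$ over the light indices, or zero if there are none. This is a seminorm.

Let $g$ be a centered Gaussian vector in $V$ with covariance $\sigma^2\Pi_V$. For a light $i$, the eigenvalues $\lambda_j$ of $\Pi_VC_i\Pi_V$ sum to at most $\theta$. Therefore
\[
 \E\exp\Bigl(\frac{\|g\|_i^2}{4\sigma^2\theta}\Bigr)=\prod_j\Bigl(1-\frac{\lambda_j}{2\theta}\Bigr)^{-1/2}\le\sqrt2 ,
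\]
and so $\Pr[\|g\|_i>\rho/4]\le\sqrt2\,e^{-h}$. As $m\le2^h$ and $h\ge4$, the symmetric set $Q=\{z\in V:\nu(z)\le\rho/4\}$ satisfies $\Pr[g\in Q]\ge1/2$. For $w\in V$ with $|w|^2\le2r\sigma^2$, symmetry gives
\[
 \Pr[g\in w+Q]=e^{-|w|^2/(2\sigma^2)}\;\E\bigl[\mathbf 1_Q(g)\cosh(\ip wg/\sigma^2)\bigr]\ge e^{-r}/2 .
\]
Take a maximal set of such points $w$ with pairwise $\nu$-distances larger than $\rho/2$. The sets $w+Q$ are disjoint, so there are at most $2e^r$ points. For each of them, form the set of all $i$ that are heavy or satisfy $\|w\|_i>\rho/2$. Since $\sum_i\|w\|_i^2\le|w|^2$, at most $8r\sigma^2/\rho^2$ indices are of the second kind, which gives the bound on the size.

Given $z$, maximality provides a point $w$ with $\nu(z-w)\le\rho/2$. Then every light $i$ with $\|z\|_i>\rho$ has $\|w\|_i>\rho/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:LLL}]
The bound on the running time is immediate. For every fixed sequence of subspaces each $x_t$ is Gaussian, so the output is almost surely nonzero. By Lemmas~\ref{lem:correct} and~\ref{lem:motion}, it remains to bound the probability of a calm failing run. Fix its size $K$. Set $\sigma^2=96h^2/\beta$, and number the members of each family $\W(V,r)$ once and for all. We describe the run by a \emph{script} with two parts.

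\emph{The advice.} For a block $(a,b]$, let $r=1+\lfloor|x_b-x_a|^2/(2\sigma^2)\rfloor$. Record $r$, together with the number of a member of $\W(V_b,r)$ that contains all the indices appended for this block. Since the run is calm, the values $r$ sum to at most
\[
 2T+16h^2K/\sigma^2=2T+\beta K/6 .
\]
Give a record with value $r$ the weight $e^{-3r}$, and give a sequence of records the product of their weights. The possible records for one block have total weight at most $\sum_{r\ge1}2e^re^{-3r}<1$. Hence there are at most $e^{6T+\beta K/2}$ possibilities for the advice.

\emph{The positions.} Form the \emph{master list} by writing $1,\dots,m$, followed by the recorded sets. The sets are written in the order in which their blocks are handled, and each is sorted. By Lemma~\ref{lem:cover} and \eqref{eq:dims}, the length of this list is at most
\[
 m+64h\sigma^2\rho^{-2}\bigl(2h^2K+2T+K\bigr)\le192h^3\sigma^2\rho^{-2}K\le\Lambda K-T,
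 \quad\text{where }\Lambda=\frac{2^{17}h^7}{\beta\eta^2}.
\]
The entries ever placed in the queue form a subsequence of the master list, with the entries appended for a block matched inside the set recorded for that block. Let $\pi_t$ be the position of the entry that is the head in Step 2 of iteration $t$. Record $\pi_1\le\dots\le\pi_T$. For $\lambda=\beta/(2\Lambda)$, the number of such sequences is at most
\[
 \frac{(\Lambda K)^T}{T!}\le\lambda^{-T}e^{\lambda\Lambda K}=(2\Lambda/\beta)^Te^{\beta K/2}.
\]

Altogether, the number of scripts is at most $(2e^6\Lambda/\beta)^Te^{\beta K}\le(4q)^{-T}e^{\beta K}$.

Now fix a script. The flaws $\varphi_1,\dots,\varphi_{t-1}$ determine $V_1,\dots,V_{t-1}$. With the advice, they determine the part of the master list that is written before iteration $t$. Position $\pi_t$ lies in this part. So the script and the earlier flaws determine the list $\F_i$ from which $\varphi_t$ is taken. Summing over $\varphi_T$, then over $\varphi_{T-1}$, and so on, and using \eqref{eq:cond}, we get
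\[
 \sum\ \prod_{t=1}^T\gamma(A_{\varphi_t})\,e^{\beta k_{\varphi_t}}\le q^T ,
\]
where the sum is over the sequences of flaws that are consistent with the script. By Lemma~\ref{lem:product}, those of size $K$ have total probability at most $q^Te^{-\beta K}$.

Thus a calm failing run of size $K$ has probability at most $4^{-T}$. The algorithm fails with probability at most $T^24^{-T}+e^{-T}<0.01$.
\end{proof}

\subsection{One cut for all the sets}\label{sec:one}

The event that $P_i$ is cut badly may depend on all the coordinates of $x$, so it is too large to serve as a flaw. We break it into flaws along a chain of samples of doubling size. The larger the flaw, the less likely it is, which is what \eqref{eq:cond} requires.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that the following holds. Let $P_1,\dots,P_m$ be nonempty finite sets in $\R^d$, with $n=\sum_i|P_i|$, and let $\eps\in(0,1/2)$. If
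\[
 d\ge c\,\frac m{\eps^2}\log\frac{\log(4m)}{\eps},
\]
then a hyperplane that $\eps$-bisects every $P_i$ can be computed, in the real RAM model, in expected time polynomial in $n$ and $d$.
\end{theorem}

\begin{proof}
\emph{Parameters.} Let
\[
 \delta=\eps/8,\qquad h=\lceil10\log_2(m/\delta)\rceil,\qquad M=h/\delta,\qquad s=\lceil14\,\delta^{-2}\ln M\rceil .
\]
Then $h\ge40$ and $M\ge640$. If $c$ is large enough then $2sm\le d$, and we apply Lemma~\ref{lem:normal}. Since $2^{h/2}\ge45h$ and $2^{h/2}\ge(m/\delta)^5$, we have
\[
 m+D\le3sm\le45hm\delta^{-3}\le2^h .
\]
Let $j_0$ be the integer with $M^6\le2^{j_0}<2M^6$, and set
\[
 J=j_0+h,\qquad\beta=2^{-j_0},\qquad\eta=\delta^{3/2},\qquad\xi=\frac{\delta}{2h}=\frac1{2M}.
\]
Note that $\beta\le\xi^2$. The bound in \eqref{eq:cond} satisfies $q\ge2^{-31}M^{-22}\ge M^{-26}$.

\emph{The flaws.} For each $i$, draw $2^J$ independent uniform samples from $S_i$. For $j_0\le j\le J$, define $F_{i,j}$ like $F_i$, with the first $2^j$ samples in place of $S_i$. Let $U_{i,j}$ be the span of these $2^j$ samples. For each choice of the sign $\pm$, the list $\F_i$ contains the following flaws.
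\begin{enumerate}
\item[(a)] $F_{i,j_0}(\pm x)>1/2+3\delta$, with the subspace $U_{i,j_0}$.
\item[(b)] $F_{i,j}(\pm x)>F_{i,j-1}(\pm x)+\xi$, with the subspace $U_{i,j}$, for each $j$ with $j_0<j\le J$.
\item[(c)] $F_i(\pm x)>F_{i,J}(\pm x)+\xi$, with the subspace $\R^D$.
\end{enumerate}
Their sizes are at most $2^{j_0}$, $2^j$ and $2^J$, respectively. A point $y$ that has none of them satisfies
\begin{equation}\label{eq:good}
 F_i(\pm y)\le1/2+3\delta+(h+1)\xi\le1/2+4\delta .
\end{equation}

\emph{The flaws are rare.} A point with flaw (a) satisfies $F_i(\pm x)>1/2+2\delta$, or else
\begin{enumerate}
\item[(a$'$)] $F_{i,j_0}(\pm x)>F_i(\pm x)+\xi$.
\end{enumerate}
By Lemma~\ref{lem:tail}, the first alternative, for both signs together, contributes at most $2e\cdot e^{-2\delta^2s}\le2eM^{-28}\le M^{-26}/2$ to the sum in \eqref{eq:cond}.

Let $Z_i$ be the contribution of (a$'$), (b) and (c). It consists of $2(h+2)$ terms, and it depends on the samples. Fix $x$. Each of these events says that a sum of $2^j$ independent variables exceeds $\xi$, where $j=j_0$ for (a$'$) and $j=J$ for (c). The sum has mean zero, and each variable has range $2^{-j}$. By Hoeffding's inequality, the event has probability at most $\exp(-2\xi^22^j)$ over the samples. By Fubini's theorem, the corresponding term has expectation at most
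\[
 \exp(-2\xi^22^j+\beta2^j)\le\exp(-\xi^22^{j_0})\le e^{-M^4/4}.
\]
Therefore $\E\sum_iZ_i\le2^M M e^{-M^4/4}\le M^{-26}/200$. With probability at least $0.99$, every $Z_i$ is at most $M^{-26}/2$, and then \eqref{eq:cond} holds.

\emph{The cut.} Run the algorithm of Theorem~\ref{thm:LLL} with the matrices $C_i$ of Lemma~\ref{lem:normal}, and let $x\ne0$ be its output. For every $i$ there is a point $y_i$ that satisfies \eqref{eq:good} and
\[
 \frac1N\sum_{u\in S_i}\ip u{x-y_i}^2\le\delta^3 .
\]
So $|\ip u{x-y_i}|\ge\delta$ for at most a $\delta$-fraction of $S_i$. Any other $u$ with $\ip u{\pm x}>0$ is nonzero and has $\ip u{\pm y_i}>-\delta$. Hence $\ip u{\pm x}>0$ for at most a $(1/2+5\delta)$-fraction of $S_i$.

By property (B), each of $a_x$ and $-a_x$ is positive on at most a $(1/2+6\delta)$-fraction of $P_i$, and $6\delta<\eps$. In particular $a_x$ is not a nonzero constant, and it is not zero since $x\ne0$. Its zero set is the desired hyperplane.

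The quantities $2^h$, $2^J$ and $N$ are polynomial in $m/\eps$, and hence in $d$. One attempt therefore takes polynomial time, and it succeeds with probability at least $0.88$. We check the hyperplane against the input, and repeat if necessary.
\end{proof}

\begin{remark}
Suppose that the sets are disjoint and their union is in general position. Then the points on the hyperplane are affinely independent, so a small perturbation sends them to any prescribed sides. In this case we can arrange that the cut avoids all the points, and leaves at most $\lceil(1/2+\eps)|P_i|\rceil$ points of $P_i$ on each side.
\end{remark}

\subsection{Cutting into smaller pieces}\label{sec:many}

An arrangement of $k$ hyperplanes has at most $2^k$ cells. If the dimension is large enough, one can efficiently spread all the sets over that many cells.

\begin{corollary}\label{cor:cube}
Let $k\ge1$ and $\eps\in(0,1/2)$. Suppose that $d\ge c'm2^k\eps^{-2}\log(\log(4m2^k)/\eps)$, where $c'$ is a suitable absolute constant. Then one can compute, in expected polynomial time, $k$ hyperplanes such that every cell contains at most $(1+\eps)2^{-k}|P_i|$ points of $P_i$, for all $i$.
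\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:main} to choose the $j$th hyperplane so that it $\eps_j$-bisects the at most $m2^{j-1}$ current pieces, where $\eps_j=(\eps/32)\,2^{-(k-j)/4}$. We have $m2^{j}\eps_j^{-2}=O(m2^k\eps^{-2}2^{-(k-j)/2})$, while the logarithmic factor grows by only $O(1+k-j)$. So the dimension suffices in every round. Finally, $\sum_j\eps_j\le\eps/5$, and thus $\prod_j(1/2+\eps_j)\le2^{-k}e^{2\eps/5}\le(1+\eps)2^{-k}$.
\end{proof}

With no assumption on the dimension, we can leave some sets to later cuts, as in \cite{AMS}. This does not need the local lemma.

\begin{lemma}\label{lem:logstar}
Given $m$ finite sets in $\R^d$, one can compute in expected polynomial time $O(\lceil m/d\rceil+\log^*d)$ hyperplanes such that every set is $(1/5)$-bisected by one of them.
\end{lemma}

\begin{proof}
Let $s_0$ be a large constant. If $d<2s_0$, use one hyperplane for each set. Otherwise, consider $m'$ sets with $s=\lfloor d/(2m')\rfloor\ge s_0$. Apply Lemma~\ref{lem:normal} with $\delta=1/16$, and take a Gaussian $x$. By Lemma~\ref{lem:tail} and Markov's inequality, with constant probability the zero set of $a_x$ is a $(1/5)$-bisector of all but $4m'e^{-s/128}\le m'2^{-s/128}$ of these sets. We retry until this happens.

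While more than $d/(2s_0)$ sets remain, apply this to $\lfloor d/(2s_0)\rfloor$ of them. This uses $O(m/d)$ hyperplanes. From then on, apply it to all the remaining sets. Each round raises $s$ to at least $\lfloor2^{s/128}\rfloor$, and $s\le d$ as long as a set remains. So there are $O(\log^*d)$ such rounds.
\end{proof}

\begin{theorem}\label{thm:many}
Let $P_1,\dots,P_m\subset\R^d$, where $d\ge2$, and let $\mu_i$ be integers with $1\le\mu_i<|P_i|$. Put
\[
 \kappa=\frac1d\sum_i\frac{|P_i|}{\mu_i}\qquad\text{and}\qquad R=\max_i\frac{|P_i|}{\mu_i}.
\]
In expected time polynomial in $n$ and $d$, one can compute $O(\kappa+\log(2R)\log^*d)$ hyperplanes such that every cell contains at most $\mu_i$ points of $P_i$, for all $i$. For every choice of the sizes $|P_i|$ and the bounds $\mu_i$, some inputs require $\kappa/3$ hyperplanes.
\end{theorem}

\begin{proof}
Call a piece of $P_i$ \emph{large} if it has more than $\mu_i$ points. Start with the pieces $P_1,\dots,P_m$. In each phase, apply Lemma~\ref{lem:logstar} to all the large pieces, and replace each of them by its parts in the two open sides of its own bisector. Sizes shrink by a factor of at least $10/7$, so there are $O(\log(2R))$ phases. In the end, the points of $P_i$ in any one cell belong to a single piece, and this piece is not large.

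Over all phases, the pieces of $P_i$ with size in $(\mu_i(10/7)^j,\mu_i(10/7)^{j+1}]$ are disjoint. Summing over $j\ge0$ shows that $P_i$ gives rise to $O(|P_i|/\mu_i)$ large pieces. The upper bound follows.

For the lower bound, place the sets on disjoint arcs of the moment curve. Suppose that the hyperplanes meet the arc of $P_i$ in $c_i$ points. Then $c_i\ge1$, and $|P_i|\le c_i+(c_i+1)\mu_i\le3c_i\mu_i$. A hyperplane meets the curve in at most $d$ points, so at least $\sum_ic_i/d\ge\max(m/d,\kappa/3)$ hyperplanes are needed.
\end{proof}

\section{Open problems}

The main question is whether, for fixed $\eps$, dimension $O(m)$ suffices in Theorem~\ref{thm:main}. The factor $\log\log m$ comes from the logarithmically many lengths of blocks in Theorem~\ref{thm:LLL}, and from the logarithmically many sizes of samples in Section~\ref{sec:one}. A second question is the dependence on $\eps$. Our bound says little when $\eps$ is as small as $1/n$, and we do not know whether an exact Ham-Sandwich cut can be found in polynomial time when $d$ is a large power of $m$. Finally, we do not know how to derandomize the algorithm.

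\end{document}
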